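# How many channels must unite? The square root law for simultaneous orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to a factor $S^{o(1)}$, how many Gaussian channels simultaneous orthogonal matching pursuit (2-SOMP) needs in order to recover $S$ atoms under a uniform uncertainty principle. The average case analysis of Gribonval, Rauhut, Schnass and Vandergheynst requires a number of channels proportional to $S$, because its failure bound contains a factor $2^S$. They asked whether this factor can be removed. We first show that $S^{1/2+\varepsilon}$ channels, together with a logarithmic term in the size of the dictionary, suffice whenever $\delta_{S+1}\le1/3$. The variances of the coefficients are arbitrary and the algorithm is unmodified. The proof shows that, in this range, linear combinations of the coefficients keep their Gaussian size even when they are chosen with full knowledge of the selection order. We then show that the exponent $1/2$ cannot be lowered, however small the isometry constant.

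**Key-words:** sparse representation, multichannel data, greedy algorithm, average case analysis, Stein's identity, matrix martingale.

## 1 Introduction

Signals that share a sparse support should be easier to decompose together than separately. The standard greedy method for doing so is simultaneous orthogonal matching pursuit [15]. Worst case theory does not explain its success. Recovery of every signal with $S$ atoms in $S$ steps is guaranteed only for isometry constants of order $S^{-1/2}$, and additional channels do not help [4, 5].

Gribonval, Rauhut, Schnass and Vandergheynst [7] showed that a constant isometry constant is enough when the coefficients are Gaussian. With $K$ atoms and $N$ channels, their failure bound has the form $K2^Se^{-cN}$. The factor $2^S$ comes from a union bound over intermediate supports and forces $N$ to be of order $S$. They left open whether it can be removed.

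Eldar and Rauhut [6] sharpened the analysis of 2-SOMP, but the factor remains in their bound. They also proved that convex relaxation needs only logarithmically many channels. Schnass [9] reduced the number of relevant intermediate supports for one channel by assuming that the coefficients decay. Without decay, the random coefficients themselves decide the order of selection, and this dependence is the central difficulty.

We analyse this dependence directly and find that the threshold is $N=S^{1/2+o(1)}$. Our main contribution is the recovery theorem above this threshold. A construction shows that its exponent is optimal.

### 1.1 Signal model

Let $\Phi$ be a dictionary of $K$ real unit vectors $\varphi_k$, and let $\Lambda$ be a set of $S$ indices. We use the model of [7]:
$$Y=\Phi_\Lambda\Sigma^{1/2}U+E,\qquad \Sigma=\operatorname{diag}(\sigma_i^2)_{i\in\Lambda},\qquad \Phi_\Lambda^TE=0. \tag{1.1}$$
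Here $U$ is an $S\times N$ standard Gaussian matrix, the $\sigma_i$ are positive, and $E$ is an approximation error.

### 1.2 Recovery problem

Let $Q_J$ be the orthogonal projection onto the complement of $\operatorname{span}\{\varphi_j:j\in J\}$. Starting from $J_0=\emptyset$, 2-SOMP chooses
$$j_t\in\arg\max_k\|\varphi_k^TQ_{J_{t-1}}Y\|_2,\qquad J_t=J_{t-1}\cup\{j_t\}.$$
It *recovers* the support if $J_S=\Lambda$.

**The restricted pursuit.** As in [14], we compare the algorithm with a version that cannot choose a wrong atom. Put $\rho=9/5$ and divide $\Lambda$ into the classes
$$\Lambda_k=\{i:\rho^{-k-1}<\sigma_i\le\rho^{-k}\}.$$
If $\Lambda_k$ is the first class not yet exhausted, call the unselected atoms of $\Lambda_k\cup\Lambda_{k+1}$ *active*. The restricted pursuit maximises over the active atoms only. Its *path* is $\pi=(j_1,\dots,j_S)$. An ordering is *admissible* if each atom is active when its turn comes.

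## 2 Technical tools and notations

### 2.1 Norms and isometry constants

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The rows of a matrix $X$ are $X_i$. As usual,
$$\delta_\Lambda=\|\Phi_\Lambda^T\Phi_\Lambda-I\|,\qquad \delta_S=\max_{|\Lambda|=S}\delta_\Lambda.$$
The inverse of a Schur complement is a principal submatrix of the inverse. Hence, for $J\subset\Lambda$ and $\delta_\Lambda<1$,
$$\|\Phi_{\Lambda\setminus J}^TQ_J\Phi_{\Lambda\setminus J}-I\|\le\delta_\Lambda. \tag{2.1}$$

### 2.2 Probabilistic conventions

Throughout, $N$ is large, $\ell=\log N$, and $c,C$ are positive constants whose values may change.

- A quantity is *negligible* if it is $O(N^{-D})$ for every $D$, uniformly in the dictionary and the variances.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.
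- $X\lesssim Y$ means $X\le C\ell^CY$.
- $X\prec Y$ means that for every $D$ there is $C_D$ such that $X\le C_D\ell^{C_D}Y$ outside an event of probability $C_DN^{-D}$. For quadratic forms, the inequality is meant for all arguments simultaneously.

Standard Gaussian measure is denoted by $\gamma$. The Gaussian divergence of a vector field is $\operatorname{div}_\gamma V(x)=\operatorname{div}V(x)-\langle V(x),x\rangle$.

### 2.3 Random matrices

We use two consequences of [13, Theorems 1.1 and 1.5], for matrices of size at most $N^C$. Independent positive semidefinite matrices with $\|X_k\|\le L$ satisfy
$$\Big\|\sum X_k\Big\|\prec\Big\|\sum\mathbb EX_k\Big\|+L. \tag{2.2}$$
For fixed matrices $B_k$ and independent standard Gaussians $g_k$,
$$\mathbb E\Big\|\sum g_kB_k\Big\|\le C\sqrt\ell\,\Big(\Big\|\sum B_kB_k^T\Big\|+\Big\|\sum B_k^TB_k\Big\|\Big)^{1/2}. \tag{2.3}$$

We also use the inequality of Pisier and Xu [8, Theorem 2.1]. For symmetric matrix martingale differences $d_k$ and $p\ge2$,
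$$\mathbb E\operatorname{tr}\Big|\sum d_k\Big|^p\asymp_p\mathbb E\operatorname{tr}\Big(\sum d_k^2\Big)^{p/2}. \tag{2.4}$$

**Lemma 2.1.** *Consider finitely many bounded $S\times N$ matrix martingales on a compact time interval. Suppose that they start at zero, have right-continuous paths of finite variation, and that no two jump at the same time. Their terminal values $\Gamma_i$ satisfy, for $p\ge2$,*
$$\mathbb E\Big\|\sum\Gamma_i\Big\|^p\le C_p(S+N)\,\mathbb E\Big(\Big\|\sum\Gamma_i\Gamma_i^T\Big\|+\Big\|\sum\Gamma_i^T\Gamma_i\Big\|\Big)^{p/2}.$$

*Proof.* Pass to symmetric dilations, and add the martingales with signs $\epsilon_i$. Along partitions of vanishing mesh, the sum of the squared increments converges to the sum of the squared jumps. The convergence holds in every $L^q$, since the scalar Burkholder inequality gives uniform integrability. As there are no common jumps, the limit does not depend on the signs.

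By (2.4), the quantities $\mathbb E\operatorname{tr}|\sum\epsilon_i\Gamma_i|^p$ are therefore comparable for all choices of signs. Average over the signs and apply (2.4) to the Rademacher sum. ∎

## 3 Main results

**Theorem 3.1 (Average case analysis of 2-SOMP).** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon,D>0$. In the model (1.1), assume that $\delta_{S+1}\le1/3$ and*
$$N\ge S^{1/2+\varepsilon},\qquad N\ge C_0\log K,\qquad \max_k|\varphi_k^TE|\le\tfrac14\sqrt N\min_i\sigma_i.$$
*Then 2-SOMP fails to recover $\Lambda$ with probability at most $C(\varepsilon,D)N^{-D}$.*

The proof uses only the local conditions $\delta_{\Lambda\cup\{k\}}\le1/3$. For example, consider the Dirac-DCT dictionary with $K$ atoms. These conditions hold for most supports of size $S\le cK/\log K$ [12]. Such supports are recovered from $K^{1/2+\varepsilon}$ channels, whereas the bounds of [6, 7] require a number proportional to $S$.

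Theorem 3.1 follows from a statement about what the path reveals about $U$.

**Theorem 3.2 (Path-dependent combinations).** *Let $\varepsilon,\alpha>0$, $\delta_\Lambda\le1/3$ and $S\le N^{2-\varepsilon}$. To every admissible ordering $\pi$, assign unit vectors $a_1(\pi),\dots,a_m(\pi)\in\mathbb R^S$, where $3\le m\le e^N$. If $\pi$ is the path of the restricted pursuit, then w.o.p.*
$$\max_{k\le m}\Big|\,|a_k(\pi)^TU|-\sqrt N\,\Big|\le C\big(S^{1/4}N^\alpha+\sqrt{\log m}\big),$$
*where $C$ is absolute.*

A union bound over paths would give $\sqrt{S\log S}$ in place of $S^{1/4}N^\alpha$. The square root law comes from comparing $S^{1/4}$ with $\sqrt N$. Our last result shows that this threshold belongs to the algorithm itself.

**Theorem 3.3 (Optimality of the exponent).** *Fix $\varepsilon>0$ and $0<\delta<1$. For all large $N$ and all $S\ge N^{2+\varepsilon}$, there are a dictionary with $K=S+1$ and $\delta_{S+1}\le\delta$, a support of size $S$, and values $\sigma_i\in[1/2,2]$ such that 2-SOMP, with $E=0$, fails with probability $1-o(1)$ as $N\to\infty$.*

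In particular, the factor $2^S$ in a bound $K2^Se^{-cN}$ for 2-SOMP cannot be removed. It cannot even be replaced by $\exp(S^{1/2-\varepsilon})$.

## 4 Average case analysis: preparations

In Sections 4 and 5 we assume the hypotheses of Theorem 3.2. Put
$$\beta=\min(\alpha/3,\varepsilon/16),\qquad \eta=N^{-\beta},\qquad k_0=\sqrt S\,N^\beta,$$
$$\Theta_0=S^{1/4}N^{2\beta},\qquad\Theta=S^{1/4}N^{3\beta}\le N^{1/2-\beta}.$$

### 4.1 Spirit of the proof

Conditioning on the path restricts a Gaussian matrix to a region defined by inequalities, as in selective inference [11]. Here the inequalities are quadratic and the region is not convex. We study it with Stein's identity [10], in the generator form of [1].

The obstacle is the boundary of the region. We split the data into a matrix $G$ and a private noise $Z_i$ for each atom. When $G$ moves in a direction $V$, we adjust the $Z_i$ one after another so that the path stays the same. The boundary terms disappear, at the price of a linear term $\langle\Xi,V\rangle$. Three facts show that $\|\Xi\|$ is about $S^{1/4}$.

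1. An interaction of size $b$ decides a comparison with probability about $b$, and the interactions of one atom have $\ell_1$ norm $O(\sqrt S)$.
2. The adjustments that can cause further adjustments are needed only near the boundary, so their cascade dies out.
3. The contributions of different atoms are martingales without common jumps.

These estimates assume some regularity of the earlier steps, which we obtain by induction.

### 4.2 A normal form

Put $\tau_i=\rho^{-k}$ for $i\in\Lambda_k$. The following lemma removes the dynamic range. It is proved in Appendix A.

**Lemma 4.1.** *There are a matrix $A$ and numbers $r_{ti}$, depending only on $i,j_1,\dots,j_t$, with the following properties. Define*
$$z=AU,\qquad c_i(t)=z_i-\sum_{u<t}r_{ui}w_u,\qquad w_u=c_{j_u}(u). \tag{4.1}$$
*If $i$ is active at step $t$, then $\tau_ic_i(t)=\varphi_i^TQ_{J_{t-1}}Y$. For every admissible ordering, $r_{tj_t}=1$ and $r_{tj_u}=0$ for $u<t$. The matrices $A$, $R=(r_{ti})$ and their inverses have norms bounded by an absolute constant.*

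Thus $z=R^Tw$. It follows that the linear map
$$A_t:z\longmapsto\big(w_1,\dots,w_{t-1},(c_i(t))_{i\notin J_{t-1}}\big)$$
and its inverse are bounded too.

Choose an absolute $\kappa\in(0,1)$ with $AA^T\succeq2\kappa^2I$, and realise $z$ as
$$z=BG+\kappa Z,\qquad B=(AA^T-\kappa^2I)^{1/2},$$
where $G$ and $Z$ are independent standard Gaussian matrices. Let $\mathbf U$ be the $2S\times N$ matrix obtained by stacking them. Set
$$\mathcal F_t=\sigma(G,j_1,\dots,j_t,Z_{j_1},\dots,Z_{j_t}).$$
For $i\notin J_{t-1}$ we have $c_i(t)=h_i(t)+\kappa Z_i$, where $h_i(t)$ is $\mathcal F_{t-1}$-measurable.

Put $\lambda_{si}=(\tau_{j_s}/\tau_i)^2|w_s|^2$ if $i$ is active at step $s$, and $\lambda_{si}=\infty$ otherwise. Given $\mathcal F_t$, the rows $Z_i$ with $i\notin J_t$ are independent Gaussians conditioned on the sets
$$\mathcal K_i(t)=\{y:|h_i(s)+\kappa y|^2<\lambda_{si}\text{ for all }s\le t\}.$$
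Moreover,
$$\mathbb E\frac{\mathbf 1_{\{i\notin J_t\}}}{\gamma(\mathcal K_i(t))}\le1. \tag{4.2}$$
To see this, run the pursuit with $i$ barred from winning, and halt if no other atom is active. This run is independent of $Z_i$. It agrees with the true run for $t$ steps exactly when $Z_i$ lies in its set $\mathcal K_i(t)$.

Two consequences of (4.2) will be used. First, w.o.p. $\gamma(\mathcal K_i(t))\ge e^{-\ell^2}$ for all $t$ and all $i\notin J_t$. Second, every $\mathcal F_t$-measurable set $\mathcal B$ with $\gamma(\mathcal B)\le p$ satisfies
$$\mathbb P(i\notin J_t,\ Z_i\in\mathcal B)\le p. \tag{4.3}$$

Finally, replace by zero every $r_{ti}$ of modulus less than $e^{-\ell^2}$. The rounded recursion keeps the norm bounds and the probabilistic properties above. As long as its path agrees with the original one, the two versions of $c_i(t)$ differ by at most $CSe^{-\ell^2}\|z\|$. So, w.o.p., the paths can separate only if a losing $Z_i$ lies in an $\mathcal F_t$-measurable spherical shell of width $N^Ce^{-\ell^2}$. By (4.3), this has negligible probability. From now on we use the rounded recursion.

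### 4.3 Gauges and regular steps

Let $\mathcal Lf=\Delta f-\langle G,\nabla f\rangle$. A *gauge* is a smooth function of $G$ satisfying
$$\|\nabla f\|_*\le1,\qquad|\Delta f|\le3N,\qquad\mathcal Lf\le3-f.$$
Stein's identity will show that gauges are small. The next two lemmas, proved in Appendix B, draw the consequences.

**Lemma 4.2.** *To every unit vector $a\in\mathbb R^{2S}$ one can attach a gauge $f_a$ with the following property. If $a$ is chosen as a function of $z$ and $1\le x\le3\sqrt N$, then*
$$\mathbb P\Big(f_a(G)\le x,\ \big||a^T\mathbf U|^2-N\big|>Cx\sqrt N\Big)\le Ce^{-x^2/2}.$$

For a step $t$, an atom $i\notin J_{t-1}$ and $s<t$, write
$$g_s=\sum_{s\le u<t}r_{ui}w_u,\qquad b_s^2=\sum_{s\le u<t}r_{ui}^2,$$
so that $c_i(s)=c_i(t)+g_s$. We will need a direction $d=d_i(t)\in\mathbb R^N$ that is positively correlated with every nonzero $g_s$. For $\vartheta\in\{1,2\}$ and a large absolute constant $C_1$, consider the conditions
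$$\begin{gathered}|h_i(t)|\le\vartheta C_1\sqrt N,\qquad |g_s|\le\vartheta C_1b_s\sqrt N,\qquad |d|\le2\vartheta,\\ |\langle d,h_i(t)\rangle|\le\frac{\vartheta\sqrt N}{\ell^2},\qquad\langle d,g_s\rangle\ge\frac{b_s\sqrt N}{\vartheta C_1\ell}\qquad(s<t),\end{gathered} \tag{R1}$$
$$\big||Z_i|^2-N\big|\le\vartheta\ell^2\sqrt N,\quad\max_{s\le t}|\langle Z_i,h_i(s)\rangle|\le\vartheta\ell^2\sqrt N,\quad|\langle Z_i,d\rangle|\le\vartheta\ell^2. \tag{R2}$$

We also need two seminorms. Let $I$ be a dyadic interval of steps with last element $t$. For $i\notin J_t$ and a matrix $X$ with rows $X_u\in\mathbb R^N$, $u\in I$, put
$$b_{Ii}^2=\sum_{u\in I}r_{ui}^2,\qquad\hat X_i=b_{Ii}^{-1}\sum_{u\in I}r_{ui}X_u.$$
Indices with $b_{Ii}=0$ are omitted. Then
$$\sum_ib_{Ii}^2|\hat X_i|^2\le C\|X\|_F^2,\qquad\sum_ib_{Ii}|\hat X_i|^2\le C\sqrt S\,\|X\|_F^2. \tag{4.4}$$
The first bound follows from $\|R\|\le C$. For a single column $x$, the second sum is at most $|x|\sum_i|\sum_ur_{ui}x_u|\le C\sqrt S|x|^2$. This estimate is the source of the exponent $1/2$.

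Our third condition is
$$\nu_I(z):=\sup_{\|X\|_F\le1}\Big(\sum_{i\notin J_t}b_{Ii}\langle c_i(t),\hat X_i\rangle^2\Big)^{1/2}\le\vartheta C_1\sqrt{\ell N}. \tag{R3}$$
Lastly, let $\nu'_t(z)=\sup_M\|Mw\|$. The supremum is over matrices with $\|M\|^2\le k_0$ whose $i$th row is either zero or the normalised restriction of $(r_{ui})_u$ to an interval of steps before $t$.

**Lemma 4.3.** *One can choose the vectors $d_i(t)$, linear in $G$ with bounded coefficients, and increasing families $\mathfrak F_t$ of at most $N^C$ gauges, both determined by $j_1,\dots,j_{t-1}$, so that the following holds. Put*
$$H_t=\log\sum_{f\in\mathfrak F_t}e^f.$$
*W.o.p., at every step $t$ with $H_t(G)\le2\Theta$:*

- *(R1) and (R2) hold with $\vartheta=1$ for all $i\notin J_{t-1}$;*
- *(R3) holds with $\vartheta=1$ for all $I$ ending before $t$;*
- *$\nu'_t(z)\lesssim\sqrt{k_0N}$.*

For any collection of these conditions there is an $N^C$-Lipschitz cutoff which equals one where they hold with $\vartheta=1$, and whose support lies where they hold strictly with $\vartheta=2$. To construct it, divide the conditions on $g_s$ by $b_s$, omit those with $b_s=0$, and multiply scalar cutoffs.

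## 5 Average case analysis: integration by parts along the path

### 5.1 A variation that preserves the path

Fix a direction $V\in\mathbb R^{S\times N}$ for $G$. Let $v_i(t)$ be obtained from (4.1) by replacing $z$ with $BV$, keeping the path fixed. We recursively define corrections $\xi_i^{(t)}\in\mathbb R^N$ that are linear in $V$. For the winners we abbreviate $\xi_u=\xi_{j_u}^{(u)}$.

Call $(i,t)$ *regular* if (R1) and (R2) hold with $\vartheta=2$. If it is not regular, set $\xi_i^{(t)}=0$. Otherwise write $y=c_i(t)$ and $v=v_i(t)$, and let $v^\perp$ and $e$ be the projections of $v$ and $d$ onto $y^\perp$. Regularity gives
$$|y|\asymp\sqrt N,\qquad\langle g_s,e\rangle\ge cb_s\sqrt N/\ell. \tag{5.1}$$

Keep $\mathcal F_{t-1}$ fixed and let $y$ flow along $e(y)$. This flow preserves $|y|$. Let $\theta\in(0,\infty]$ be the first time at which it meets one of the spheres $|y+g_s|^2=\lambda_{si}$, $s<t$. Call the smallest such $s$ the *exit index*. The pair $(i,t)$ is *near* if it is regular and $\theta<\eta$. In that case $b_s>0$ and
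$$\lambda_{si}-|c_i(s)|^2\le C\eta b_s\sqrt N. \tag{5.2}$$

Fix a smooth $\chi:[0,\infty]\to[0,1]$ which equals one on $[0,1/2]$ and zero on $[1,\infty]$. With $s$ the exit index, define
$$\dot g_s=\sum_{s\le u<t}r_{ui}\big(v_{j_u}(u)+\xi_u\big),\qquad x=-\chi(\theta/\eta)\,\frac{\langle g_s,v^\perp\rangle+\langle c_i(s),\dot g_s\rangle}{\langle g_s,e\rangle},$$
where $x=0$ unless $(i,t)$ is near. Then set
$$\xi_i^{(t)}=-\frac{\langle y,v\rangle}{|y|^2}y+xe,\qquad\dot Z_i^{(t)}=\frac1\kappa\Big(\xi_i^{(t)}+\sum_{u<t}r_{ui}\xi_u\Big). \tag{5.3}$$

Suppose that $G$ moves with velocity $V$, each earlier winner's noise with velocity $\dot Z_{j_u}^{(u)}$, and $Z_i$ with velocity $\dot Z_i^{(t)}$. Induction in (4.1) gives
$$\dot w_u=v_{j_u}(u)+\xi_u,\qquad\dot c_i(s)=v^\perp+xe+\dot g_s\quad(s\le t).$$
Therefore $\langle c_i(s),\dot c_i(s)\rangle=0$ in each of the following cases:
$$s=t;\qquad b_s=0;\qquad s\text{ is the exit index and }\theta\le\eta/2. \tag{5.4}$$

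For a regular pair, define the matrix $\Xi_i^{(t)}$ by
$$\langle\Xi_i^{(t)},V\rangle=\operatorname{div}_\gamma\dot Z_i^{(t)},$$
where the divergence is taken in $Z_i$. For other pairs, and for $t=0$, put $\Xi_i^{(t)}=0$. Along each flow line of $e$, the exit index is constant and $\theta$ decreases at unit speed. Jumps of the exit index thus contribute nothing to the distributional divergence.

**Lemma 5.1.** *For a regular pair, let*
$$P=\frac{|\langle y,v\rangle|+|v|}{\sqrt N}+\mathbf 1_{\rm near}\frac{|\langle g_s,v\rangle|+|\langle c_i(s),\dot g_s\rangle|+|\dot g_s|}{b_s\sqrt N}.$$
*Then $|\xi_i^{(t)}|\lesssim P$ and*
$$|\langle\Xi_i^{(t)},V\rangle|\lesssim\frac P\eta+\Big|\Big\langle Z_i,\sum_{u<t}r_{ui}\xi_u\Big\rangle\Big|.$$

*Proof.* The first bound follows from (5.1). Put $\varpi=\langle y,Z_i\rangle/\kappa-N+1$. By (R2), $|\varpi|\lesssim\sqrt N$. Direct differentiation gives
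$$\langle\Xi_i^{(t)},V\rangle=\frac{\langle y,v\rangle\varpi}{|y|^2}+\partial_ex+x\Big(\frac{\langle d,y\rangle\varpi}{|y|^2}-\frac{\langle d,Z_i\rangle}\kappa\Big)-\frac1\kappa\Big\langle Z_i,\sum_{u<t}r_{ui}\xi_u\Big\rangle.$$
The factor multiplying $x$ has modulus $\lesssim1$.

It remains to bound $\partial_ex$. The derivative of $\chi(\theta/\eta)$ along $e$ is $O(1/\eta)$. The derivative of the numerator of $x$ is $O(b_s|v|+|\dot g_s|)$, and that of its denominator is $O(b_s)$. By (5.1), $|\partial_ex|\lesssim P/\eta$. ∎

We will twice use the divergence theorem in the following form. Consider a domain cut out by finitely many quadratic inequalities, and a bounded, compactly supported field with bounded distributional divergence in the domain. Assume that, on the support, the defining functions have nonzero gradients along their faces. Assume also that near almost every boundary point the field annihilates the function defining the face. Then its Gaussian divergence integrates to zero over the domain. This follows by cutting off a boundary layer and letting its width tend to zero.

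In our applications the faces belonging to one atom overlap in surface measure zero. By (5.1), the exit index near such a face is the index of that face, unless $b_s=0$. So (5.4) gives the required tangency.

### 5.2 Size of the corrections

Fix $1\le n\le S$. Let $n_*$ be the last $t\le n$ with $H_t(G)\le2\Theta$, or zero if there is none. Since $H_t$ increases with $t$, the event $\{n_*\ge t\}$ belongs to $\mathcal F_{t-1}$. Let $T_i$ be the minimum of $n_*$ and the step at which $i$ is selected. When $n_*=0$, all quantities below are zero.

From now on, $v$ and $\xi$ denote the matrices with rows $v_i(T_i)$ and $\xi_i^{(T_i)}$. We index the row of a winner either by the atom or by its step. Put
$$\Xi_i=\Xi_i^{(T_i)},\qquad\Xi=\sum_i\Xi_i.$$
Call $i$ near if $(i,T_i)$ is near, and denote its exit index by $s_i$. Let $M$ have $i$th row $(r_{ui}/b_{s_i})_{s_i\le u<T_i}$ if $i$ is near, and zero otherwise. Define the quadratic forms
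$$\mathcal N(X)=\frac1N\sum_{i\text{ near}}\Big(\langle c_i(s_i),(MX)_i\rangle^2+|(MX)_i|^2\Big),$$
$$\mathcal Q(V)=\frac1N\sum_i\Big(\langle c_i(T_i),v_i\rangle^2+|v_i|^2+\langle(Mw)_i,v_i\rangle^2\Big)+\mathcal N(v).$$

**Lemma 5.2.** *We have*
$$\|M\|^2\prec\sqrt S,\qquad\mathcal N(X)\prec\|X\|_F^2,\qquad\|\xi\|_F^2\prec\mathcal Q(V).$$
*Let $\mathcal R$ be the event that (R1) and (R2) hold for all pairs up to step $n_*$ and (R3) holds for all intervals ending before $n_*$, with $\vartheta=2$. For each fixed $V$,*
$$\mathbb E\big[\mathbf 1_{\mathcal R}\|\xi\|_F^2\big]\le N^C\|V\|_F^2. \tag{5.5}$$

*Proof.* **Small slacks are rare.** Enlarge $\mathcal F_t$ to $\mathcal G_t$ by revealing all the directions $Z_i/|Z_i|$. Given $\mathcal G_t$, the radii of the unselected rows are independent $\chi_N$ variables, conditioned on $Z_i\in\mathcal K_i(t)$. Put
$$\varsigma_i=N^{-1/2}\min_{s\le t}\big(\lambda_{si}-|c_i(s)|^2\big)$$
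if the first two conditions of (R2) hold at step $t$ with $\vartheta=2$. Otherwise put $\varsigma_i=\infty$.

Start from a radius with $\varsigma_i\le x$ and decrease it by $a\le\ell^{-2}$. Every finite slack, divided by $\sqrt N$, increases by at least $\kappa^2a$. The $\chi_N$ density changes by a bounded factor. The translates of $\{\varsigma_i\le x\}$ by multiples of $2x/\kappa^2$ in this range are therefore disjoint, feasible and of comparable measure. Hence
$$\mathbb P(\varsigma_i\le x\mid\mathcal G_t)\le C\ell^2x. \tag{5.6}$$

**One dyadic interval.** Let $I$ end at $t$. For $i\notin J_t$, set
$$\omega_i=\min(1,\eta b_{Ii}/\varsigma_i)^2,\qquad\omega_i'=\min(1,\eta/\varsigma_i)^2,\qquad\bar c_i=h_i(t)+\kappa\sqrt N\frac{Z_i}{|Z_i|},$$
$$q_I(X)=\sum_{i\notin J_t}\Big[\frac{\omega_i}N\big(\langle\bar c_i,\hat X_i\rangle^2+|\hat X_i|^2\big)+\omega_i'b_{Ii}^2|\hat X_i|^2\Big].$$
By (5.6), the conditional means of $\omega_i$ and $\omega_i'$ are $\lesssim\eta b_{Ii}$ and $\lesssim\eta$, respectively.

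Write $X_I$ for the rows of $X$ in $I$. Let $\mathcal A_I\in\mathcal G_t$ be the event that $\max_i|\bar c_i|\le\ell\sqrt N$ and
$$\sum_ib_{Ii}\langle\bar c_i,\hat X_i\rangle^2\le\ell^2N\|X_I\|_F^2\quad\text{for all }X.$$
If $t<n_*$, then $\mathcal R$ implies $\mathcal A_I$. This follows from (R1), (R3), (4.4) and $|\bar c_i-c_i(t)|\le C\ell^2$. On $\mathcal A_I$, inequality (4.4) and $\sqrt S\le N$ give
$$\mathbb E[q_I(X)\mid\mathcal G_t]\lesssim\eta\|X_I\|_F^2 \tag{5.7}$$
for every $\mathcal G_t$-measurable $X_I$.

On this event, the summands of $q_I$ are conditionally independent forms of norm $\lesssim1$. So (2.2) gives $q_I(X)\prec\|X_I\|_F^2$ there. In the same way, (2.2) and (4.4) give $\sum_i\omega_i|\hat X_i|^2\prec\sqrt S\|X_I\|_F^2$.

**Summing over intervals.** If $i$ is near, split $[s_i,T_i)$ into $O(\ell)$ dyadic intervals. For each of them, (5.2) and regularity imply
$$(b_{Ii}/b_{s_i})^2\le C\omega_i,\qquad\omega'_i\ge c,\qquad|c_i(s_i)-\bar c_i|\lesssim b_{s_i}\sqrt N+1.$$
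By Cauchy–Schwarz,
$$\mathcal N(X)\lesssim\sum_Iq_I(X),\qquad\|MX\|_F^2\lesssim\sum_I\sum_i\omega_i|\hat X_i|^2, \tag{5.8}$$
where the intervals end before $n_*$. Each step lies in $O(\ell)$ dyadic intervals, and $\mathcal R$ holds w.o.p. by Lemma 4.3. This proves the first two claims.

**The cascade.** The definition (5.3) has the form $\xi=\xi^0+\mathcal T\xi$. Here $\mathcal T$ collects the terms in which earlier corrections enter $\dot g_s$. It is strictly triangular, and
$$\|\mathcal TX\|_F^2\lesssim\mathcal N(X),\qquad\|\xi^0\|_F^2\lesssim\mathcal Q(V),\qquad\|\xi^0\|_F\le N^C\|V\|_F.$$
In particular, $\|\mathcal T\|\prec1$.

Define $\mathcal T'$ by setting row $i$ of $\mathcal TX$ to zero unless $\mathcal A_I$ holds for all $I$ ending before $T_i$. Then $\mathcal T'=\mathcal T$ on $\mathcal R$. Call $X$ adapted if $\mathbf 1_{\{u\le n_*\}}X_u$ is $\mathcal G_u$-measurable for every $u$. For fixed $V$, the matrix $\xi^0$ is adapted, and $\mathcal T'$ preserves this property. The proof of (5.8), followed by (5.7), gives
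$$\mathbb E\|\mathcal T'X\|_F^2\le\eta^{1/2}\,\mathbb E\|X\|_F^2$$
for adapted $X$. Summing the Neumann series proves (5.5).

Given $D$, choose $j_0$ large in terms of $D$ and $\beta$. Apply the contraction to a basis of directions $V$ and use Markov's inequality. With probability $1-O(N^{-D})$,
$$\Big\|\sum_{j\ge j_0}\mathcal T^j\xi^0\Big\|_F\le N^{-1}\|V\|_F\quad\text{for all }V.$$
Since $v=A_{n_*}BV$, we have $\mathcal Q(V)\ge c\|V\|_F^2/N$, which absorbs this remainder. The first $j_0$ terms are controlled by $\|\mathcal T\|\prec1$. ∎

### 5.3 A Stein inequality

**Lemma 5.3.** $\displaystyle\Big\|\sum_i\Xi_i\Xi_i^T\Big\|+\Big\|\sum_i\Xi_i^T\Xi_i\Big\|\prec\eta^{-2}k_0.$

*Proof.* We first treat the last term of Lemma 5.1. Each $\xi_u$ lies in the $\mathcal F_u$-measurable space $\operatorname{span}(w_u,d_{j_u}(u))$. For $I$ ending at $t$, consider the form
$$\sum_{i\notin J_t}\Big\langle Z_i,\sum_{u\in I}r_{ui}X_u\Big\rangle^2$$
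on matrices whose rows lie in these spaces.

Condition on $\mathcal F_t$ and suppose that all $\gamma(\mathcal K_i(t))\ge e^{-\ell^2}$. The $Z_i$ are independent, and their unit marginals have tails at most $2e^{\ell^2-x^2/2}$. By (4.4), the mean of the form is $\lesssim\|X_I\|_F^2$. Because the spaces have dimension at most two, w.o.p. every summand has norm $\lesssim1$. After truncation, (2.2) shows that the form is $\prec\|X_I\|_F^2$.

Split $[1,T_i)$ into dyadic intervals and use Lemmas 5.1 and 5.2. We obtain
$$\sum_i\langle\Xi_i,V\rangle^2\prec\eta^{-2}\big(\mathcal Q(V)+\mathcal N(\xi)\big)+\|\xi\|_F^2\prec\eta^{-2}\mathcal Q(V). \tag{5.9}$$

We now take the two partial traces of (5.9). Let $\mathbf e_k$ denote coordinate vectors. W.o.p., all the vectors $c_i(T_i)$, $c_i(s_i)$ and $(Mw)_i$ have norm $O(\sqrt N)$. Hence, uniformly over unit vectors $a\in\mathbb R^S$,
$$\sum_{k\le N}\mathcal Q(a\mathbf e_k^T)\le C(1+\|M\|^2)\prec\sqrt S.$$
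The rows of $A_{n_*}B$ and $MA_{n_*}B$ are bounded, and $c_i(s_i)=c_i(T_i)+b_{s_i}(Mw)_i$. So, uniformly over unit vectors $u\in\mathbb R^N$,
$$\sum_{k\le S}\mathcal Q(\mathbf e_ku^T)\le\frac CN\big(\|z\|^2+\|Mw\|^2+S\big)\prec k_0.$$
In the last step we used three facts: $\|z\|^2\prec S+N$; $S/N\le\sqrt S$; and $\|Mw\|\le\nu'_{n_*}(z)$ once $\|M\|^2\le k_0$. ∎

**Lemma 5.4.** *W.o.p., $\|\Xi\|\le\Theta_0$.*

*Proof.* Call step $t$ *clean* if (R1) holds for all its atoms with $\vartheta=2$, and if $|\xi_u|\le N^C\|V\|_F$ for all $u<t$ and all $V$. This event belongs to $\mathcal F_{t-1}$. For a suitable $C$, Lemmas 4.3 and 5.2 show that w.o.p. all steps up to $n_*$ are clean. Let $\tilde\Xi_i^{(t)}$ equal $\Xi_i^{(t)}$ at clean steps and zero otherwise. These matrices are bounded by a fixed power of $N$.

On $\{t<T_i\}\in\mathcal F_t$, put
$$\epsilon_{it}=\mathbb E\big[\tilde\Xi_i^{(t+1)}-\tilde\Xi_i^{(t)}\mid\mathcal F_t\big],$$
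and put $\epsilon_{it}=0$ elsewhere. Suppose that both steps are clean. By (5.4), the field $\dot Z_i^{(t+1)}-\dot Z_i^{(t)}$ is tangent to the faces of $\mathcal K_i(t)$, whose spheres are almost surely distinct. For $t=0$ there are no faces and we take $\dot Z_i^{(0)}=0$.

Multiply this field by a cutoff for (R2) at the two steps and apply the divergence theorem. The cutoff differs from one on a set of Gaussian measure at most $e^{-c\ell^4}$. Therefore
$$\|\epsilon_{it}\|\le N^Ce^{-c\ell^4}/\gamma(\mathcal K_i(t)).$$
By (4.2), $\mathbb E\|\epsilon_{it}\|$ is negligible. The matrices
$$\Gamma_i=\tilde\Xi_i^{(T_i)}-\sum_t\epsilon_{it}$$
are thus bounded by $N^C$, and w.o.p. they are within $N^{-10}$ of $\Xi_i$. Telescoping gives $\mathbb E[\Gamma_i\mid\mathcal F_0]=0$ and
$$\mathbb E[\Gamma_i\mid\mathcal F_t]=\mathbb E\Big[\tilde\Xi_i^{(t\wedge T_i)}-\sum_{u<t}\epsilon_{iu}\,\Big|\,\mathcal F_t\Big]. \tag{5.10}$$
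The expression inside the last expectation is a function of $\mathcal F_{t-1}$ and $Z_i$.

We interpolate between $\mathcal F_{t-1}$ and $\mathcal F_t$ as follows. Lower a level continuously from infinity to zero, and reveal $j_t$ and $Z_{j_t}$ when it reaches the winning value $\tau_{j_t}|w_t|$. Do this for all $S$ steps.

At every moment, the unrevealed rows are independent Gaussians conditioned on sets that shrink continuously. By (5.10), until $Z_i$ is revealed, the martingale with terminal value $\Gamma_i$ is a quotient of continuous functions of finite variation. The denominator is almost surely positive. Afterwards the martingale is constant. So it jumps only when $i$ is selected, and Lemma 2.1 applies.

Together with Lemma 5.3, this gives, for every fixed $p\ge2$,
$$\mathbb E\Big\|\sum\Gamma_i\Big\|^p\le C_pN^2\ell^{C_p}\big(S^{1/4}N^{3\beta/2}\big)^p.$$
Markov's inequality with $p$ large finishes the proof. ∎

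**Proposition 5.5.** *For each admissible prefix $\pi$ of length $n$, let $V_\pi(G)$ be a locally Lipschitz field that vanishes where $H_n>2\Theta$. Assume $\|V_\pi\|_*\le1$ and $|\operatorname{div}_\gamma V_\pi|\le N^C+\|G\|$. Then, for the prefix chosen by the pursuit,*
$$\big|\mathbb E\operatorname{div}_\gamma V_\pi(G)\big|\le\Theta_0\,\mathbb E\|V_\pi(G)\|_*+\text{a negligible term}.$$

*Proof.* Fix $\pi$, and consider the region of $(G,Z)$ that produces it. On this region take the field with components $V=V_\pi(G)$ and $\dot Z_i^{(T_i)}$. Wherever this field is nonzero, $n_*=n$. Multiply it by a cutoff $\zeta$ for the conditions defining $\mathcal R$ when $n_*=n$.

By (5.4), the resulting field preserves the norm of every winner and is tangent to almost every point of every face. Apply the divergence theorem and sum over $\pi$:
$$\mathbb E\big[\zeta\operatorname{div}_\gamma V_\pi+\zeta\langle\Xi,V_\pi\rangle+\dot\zeta\big]=0,$$
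where $\dot\zeta$ is the derivative of $\zeta$ along the field.

On $\{H_n\le2\Theta\}$, Lemmas 4.3 and 5.4 give $\zeta=1$, $\dot\zeta=0$ and $\|\Xi\|\le\Theta_0$, outside an event of negligible probability. Applying (5.5) to a basis shows that all the terms have second moments at most $N^C$. By Cauchy–Schwarz, the exceptional event contributes a negligible amount. ∎

For $n=0$ we put $H_0=0$. The proposition then follows from the ordinary Stein identity.

### 5.4 Proof of Theorem 3.2

Let $f_1,\dots,f_m$ be gauges depending on the first $n$ steps, with $3\le m\le e^N$. We claim that
$$\mathbb P\Big(H_n\le\Theta,\ \max_kf_k\ge\Theta/2+2\sqrt{\log m}+3\Big)\text{ is negligible}. \tag{5.11}$$

Put $\mu=\sqrt{\log m}$ and
$$F=\mu^{-1}\log\sum_ke^{\mu f_k}-2\mu-3.$$
Let $p_k$ be the probability weights proportional to $e^{\mu f_k}$. Their entropy is at most $\log m$, so
$$\|\nabla F\|_*\le1,\qquad\mathcal LF\le3-\sum_kp_kf_k+\mu\le-F.$$
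Apply Proposition 5.5 to $V=\psi_1(F)\psi_2(H_n)\nabla F$, where
$$\psi_1(x)=\big(e^{-(\Theta/2-x)_+}-e^{-\Theta/4}\big)_+,\qquad\psi_2(x)=\big(e^{-(x-\Theta)_+}-e^{-\Theta}\big)_+.$$
We have $|\psi_j'|\le\psi_j+e^{-\Theta/4}$, and $\psi_1$ vanishes below $\Theta/4$. Therefore
$$\operatorname{div}_\gamma V\le-(\Theta/4-2)\psi_1\psi_2+2e^{-\Theta/4}.$$
Since $\Theta_0=o(\Theta)$, it follows that $\mathbb E[\psi_1\psi_2]$ is negligible. On the event in (5.11), $\psi_1\psi_2\ge1/2$. This proves the claim.

The family $\mathfrak F_{n+1}$ depends only on the first $n$ steps, and $H_{n+1}$ exceeds its largest member by $O(\ell)$. So (5.11) shows that $\mathbb P(H_n\le\Theta<H_{n+1})$ is negligible. Summing over $n$ gives $H_S\le\Theta$ w.o.p.

Finally, write $a_k(\pi)^TU=\tilde a_k^T\mathbf U$ with unit vectors $\tilde a_k\in\mathbb R^{2S}$. Apply (5.11) with $n=S$ to the gauges $f_{\tilde a_k}$. Lemma 4.2 with $x=\Theta+2\sqrt{\log m}$, and a union bound over $k$, complete the proof. ∎

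### 5.5 Proof of Theorem 3.1

The hypothesis gives $S\le N^{2-\varepsilon'}$ for some $\varepsilon'>0$. Along the restricted path, consider the at most $K^2$ vectors
$$a_{kt}=\Sigma^{1/2}\Phi_\Lambda^TQ_{J_{t-1}}\varphi_k.$$
Apply Theorem 3.2 to those that are nonzero, with $\alpha$ small and $C_0$ large. W.o.p., every $|a_{kt}^TU|$ is within one percent of $\sqrt N|a_{kt}|$.

Let $\sigma_*$ be the largest remaining standard deviation at step $t$. By (2.1):

- its atom is active and has $|a_{kt}|\ge2\sigma_*/3$;
- an unselected inactive atom of $\Lambda$ has $|a_{kt}|\le\sigma_*\sqrt{\rho^{-2}+1/9}=\sigma_*\sqrt{34}/9$;
- an atom outside $\Lambda$ has $|a_{kt}|\le\sigma_*/3$.

The error $E$ affects only the atoms outside $\Lambda$, by at most $\sigma_*\sqrt N/4$. Since
$$0.99\cdot\frac23>\max\Big(1.01\cdot\frac{\sqrt{34}}9,\ \frac{1.01}3+\frac14\Big),$$
the unrestricted maximiser is active at every step. Thus 2-SOMP follows the restricted pursuit and recovers $\Lambda$. Bounded values of $N$ are absorbed in $C(\varepsilon,D)$. ∎

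## 6 Failure below the square root

This section has its own notation, and constants may depend on $\varepsilon$ and $\delta$. We may assume $\varepsilon\le1$. Set
$$\theta=N^{-\varepsilon/30},\qquad k=\lceil N\theta^{-6}\rceil.$$
Choose a power of two $n\in[k^2\theta^{-10},2k^2\theta^{-10})$, and put $b=\theta^4/\sqrt n$. Then $bn\ge k/\theta$ and $bk\le\theta^9$.

### 6.1 Spirit of the proof

One atom, the *root*, has inner product $b$ with each of $n$ *children*. Selecting it pushes about $\sqrt n$ children to the top of the ranking. Their data all lean in the same direction of $\mathbb R^N$, so their normalised sum has length about $n^{1/4}\gg\sqrt N$.

This set of children is random, and a fixed wrong atom does not see it. We therefore make the pursuit compute its Hadamard transform. The atoms selected during the computation turn the projected wrong atom towards this set. That greedy procedures can simulate circuits is a classical idea; see [3].

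### 6.2 A network

Let $O$ be a normalised $n\times n$ Walsh–Hadamard matrix, with row signs to be fixed later. Choose $q$ with $\ell\sqrt k\le2^q<2\ell\sqrt k$.

The *sources* of the network are the $n$ children and one *timer*. Each node fires at most once. A gate is *enabled* when its Boolean condition holds for the nodes already fired. Sources fire only when no unfired gate is enabled. The gates are as follows.

1. The root copies the timer. A tree of copy gates sends its signal to $\alpha_1,\dots,\alpha_n$.
2. Child $i$ feeds the gates $e_i=i\wedge\neg\alpha_i$ and $l_i=i\wedge\alpha_i\wedge\neg e_i$. Thus $l_i$ records that $i$ is *late*, meaning that it fires after the root.
3. A monotone sorting network [2] detects that $k$ of the $l_i$ have fired. Another tree sends this signal to $\beta_1,\dots,\beta_n$. Let $T$ be the set of these $k$ children.
4. The gates $l_i\wedge\beta_i$ and $\neg l_i\wedge\beta_i$ supply $\mathbf 1_T$ and its complement to a monotone circuit. By the fast Hadamard transform, this circuit computes the integers $F_p=\sqrt n(O^T\mathbf 1_T)_p$. For $0\le j<q$, its output $(p,j,\pm)$ fires when $F_p$ has sign $\pm$ and the $j$th binary digit of $|F_p|$ is one.

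We call part 4 the *computer* and the rest the *sensor*. There are at most $n\ell^C$ nodes, of bounded degree. Each gate is a disjunction of two inputs or a conjunction of at most three literals.

Replace every wire by a path of $L$ *links*, where the constant $L$ satisfies $\theta^L\le n^{-20}$. Links entering the computer belong to the sensor. Give each edge the weight $e_{ij}=100$, except for the last edge of a wire. That edge has weight $2$ for a positive literal and $-2$ for a negated one.

The *priority* of an unfired node is $p_i+\sum_{j\text{ fired}}e_{ij}$. Here $p_i=0$ for sources, $p_i=-50$ for links and $p_i=-1$ for disjunctions. A conjunction with $r$ positive literals has $p_i=1-2r$.

Suppose that a node of maximal priority always fires. A link has priority at least $48$ if its predecessor has fired, and at most $-48$ otherwise. Once the wires are up to date, an enabled gate has priority in $[1,3]$ and any other gate has priority at most $-1$. The network therefore runs as described, however ties are broken.

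### 6.3 The dictionary

The support contains one atom for each node, and additional *reservoir* atoms with $\sigma_i=1/2$. There is one wrong atom $\psi$. The nonzero off-diagonal entries of the Gram matrix $\mathsf G$ are:

- $-\theta^2e_{ij}/2$ on each edge;
- $b$ between the root and each child;
- $2\sqrt\theta$ between each end of an edge and a reservoir attached to that edge;
- for $n$ further reservoirs indexed by $p$, the value $\theta O_{ip}$ with child $i$ and $\theta$ with each output $(p,j,\pm)$;
- $\pm\delta2^{j-q-2}/\sqrt n$ between $\psi$ and the output $(p,j,\pm)$.

Let $a$ be the vector of these last entries. Then $|a|\le\delta/4$ and $\|\mathsf G-I\|\le\delta/4+o(1)$. So the dictionary exists and has the required isometry constant. Its support has at most $N^{2+\varepsilon}$ atoms. Larger values of $S$ are reached by adding orthogonal atoms, whose selection does not affect the others.

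Write $z_i=\varphi_i^TY$. Choose $\sigma_i=1+O(\theta)$ for the nodes so that $\sigma_i^2$ plus the variance contributed to $z_i$ by reservoirs equals $1+\theta^3p_i$. In each channel,
$$\operatorname{Var}z_i=1+\theta^3p_i+O(\theta^4),\qquad\operatorname{Cov}(z_i,z_j)=\theta+O(\theta^2)\text{ on edges}. \tag{6.1}$$
W.o.p., every $\langle z_i,z_j\rangle/N$ is within $\ell/\sqrt N\le\theta^4$ of its mean.

Give the root the index $0$, and let $X_0$ be its row of coefficients. Given $X_0$, the children's data are independent with law $\mathcal N(bX_0,vI)$, for some $v=1+o(1)$. Adjust the timer's variance by $O(\theta^4)$ so that its data, which are independent of these, also have variance $v$.

### 6.4 Proof of Theorem 3.3

If $\psi$ is selected during the process below, recovery has already failed. We may therefore assume that this does not happen.

**The pursuit runs the network.** Suppose that the priority rule has been obeyed so far, and that at most $k$ children are late. Let $J$ be the selected set and $x=\mathsf G_{JJ}^{-1}z_J$. The current correlations are
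$$c_i=z_i-\sum_{j\in J}\mathsf G_{ij}x_j.$$
An unselected child has correlation $z_i$ before the root fires, and $z_i-bx_0$ afterwards. In particular, the early children fire in decreasing order of $|z_i|$.

Let $\mathsf G^0$ be $\mathsf G_{JJ}$ without the root–child entries. Put $x^0=(\mathsf G^0)^{-1}z_J$ and $g_j=((\mathsf G^0)^{-1})_{jj}$. By the Neumann series, the entries of this inverse decay like $(C\theta^2)^{\text{distance}}$. If the root is unselected, then $x=x^0$. Otherwise, up to errors $O(n^{-5})$,
$$x_j=x_j^0-bg_jx_0,\qquad x_0=\frac{x_0^0-bg_0\sum_jx_j^0}{1-b^2g_0\sum_jg_j}, \tag{6.2}$$
where $j$ runs over the selected children.

Every selected child, except possibly the latest, has complete outgoing wires. For such a child, $x_j^0=y_j+O(n^{-5})$, where $y_j$ is a fixed combination, with bounded coefficients, of the data of $j$ and of its links. Given $X_0$, the pairs $(z_j,y_j)$ are independent.

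For any threshold $\lambda$, the conditional mean of $y_j\mathbf 1_{\{|z_j|^2>\lambda\}}$ has norm $O(b|X_0|)$. Indeed, it vanishes by symmetry when $X_0=0$, and Cauchy–Schwarz applied to the Gaussian likelihood ratio bounds the effect of the shift. Apply subgaussian concentration in each channel, and take a union bound over the child that defines the threshold. The late children and the latest child add at most $Ck\sqrt N$. Thus, w.o.p.,
$$\Big|\sum_{j\text{ selected child}}s_jx_j^0\Big|\le C\ell\sqrt{nN} \tag{6.3}$$
in all these states, whenever $s$ is the all-ones vector or a column of $\sqrt n\,O$.

By (6.2), $|x_0|\le C\sqrt N$, and (6.3) also holds with $x$ in place of $x^0$. The root–child entries therefore contribute $O(\theta^4\ell\sqrt N)$ to each normal equation and to each correlation. It follows that $|x_j-z_j|\le C\theta^2\sqrt N$ for all $j\in J$. By (6.1), every unselected node satisfies
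$$\frac{|c_i|^2}N=1+\theta^3\Big(p_i+\sum_{j\in J}e_{ij}\Big)+O(\theta^4\ell).$$
The same bounds show that reservoirs have $|c_i|=(1/2+o(1))\sqrt N$. So the next atom is a node of maximal priority, and the induction continues until the computer has finished.

**The late children are aligned.** Let $\lambda$ be the squared norm of the timer's data. With probability $1-o(1)$, we have $|\lambda-vN|\le\ell^{1/4}\sqrt N$. Given $X_0$ and such a $\lambda$, each child falls in the shell
$$\lambda-b\sqrt N<|z_i|^2<\lambda$$
with probability at least $be^{-C\sqrt\ell}$. Its direction then has density $1+o(1)$ with respect to the uniform law, because $bN=o(1)$.

With probability $1-o(1)$, the shell contains at least $k/\sqrt\theta$ children. Half-spaces have VC dimension $N+1=o(k/\ell)$. By uniform convergence of empirical frequencies [16], for every unit vector $u$ a fixed positive fraction of these children satisfy $\langle z_i,u\rangle\ge3$. In particular, more than $k$ of them do.

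When a late child is chosen, put $u=-x_0/|x_0|$. The competing children have
$$|c_i|^2=|z_i|^2+2b|x_0|\langle z_i,u\rangle+b^2|x_0|^2.$$
The winner has $|z_i|^2<\lambda$. It beats an unselected child in the shell whose inner product with $u$ is at least $3$. Since $|x_0|\ge\sqrt N/2$, the winner has $\langle z_i,u\rangle\ge2$.

A union bound shows that, w.o.p., every sum of at most $k$ of the $y_j$ has norm at most $C\ell k$. By (6.2), the vector $x_0$ changes by only $O(b\ell k+b^2k\sqrt N+n^{-4})=o(1)$ over these $k$ selections. All $i\in T$ therefore have inner product at least one with the first vector $u$. Hence
$$\Big|\sum_{i\in T}z_i\Big|\ge k. \tag{6.4}$$

**The wrong atom wins.** No computer atom fires before $T$ is complete. We may thus regard $T$ as a function of the sensor data $z_{\rm s}$, obtained by running the pursuit on the sensor alone. The law of $z_{\rm s}$ does not depend on the row signs of $O$. By Hoeffding's inequality and averaging, these signs can be fixed so that $\max_p|F_p|<2^q$ with probability $1-o(1)$.

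Let $J'$ be the final set of selected computer atoms. It depends only on $T$. Put
$$y_T=\mathsf G_{J'J'}^{-1}a_{J'},\qquad\text{so that}\qquad|y_T-a_{J'}|\le C\theta^2.$$
The outputs are at distance greater than $L$ from the sensor. So the final correlation of $\psi$ equals, up to $o(1)$,
$$W_T=z_\psi-y_T^Tz_{J'}.$$
For each $p$, the entries of $a_{J'}$ at the outputs $(p,j,\pm)$ add up to $\delta2^{-q-2}(O^T\mathbf 1_T)_p$. Consequently, for fixed $T$, the covariance vector of $W_T$ with $z_{\rm s}$ in one channel is
$$-\delta\theta^22^{-q-4}\mathbf 1_T+O(\theta^4\sqrt\ell),$$
with the error measured in Euclidean norm. The covariance matrix of $z_{\rm s}$ is $I+O(\theta)$ in operator norm. Gaussian regression gives
$$\mathbb E[W_T\mid z_{\rm s}]=-\delta\theta^22^{-q-4}(\mathbf 1_T+y_T')^Tz_{\rm s},\qquad|y_T'|\le C\theta\sqrt k,$$
where $y'_T$ depends only on $T$.

A union bound over the at most $n^k$ sets $T$ gives $|y_T'^Tz_{\rm s}|\le C\theta k\sqrt\ell=o(k)$. By (6.4), the conditional mean has norm at least
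$$c\theta^2\sqrt k/\ell\ge c\sqrt N/(\theta\ell)\gg\sqrt N.$$
Since $T$ is a function of $z_{\rm s}$, the conditional fluctuation of $W_T$ is $O(\sqrt N)$ w.o.p. All correct atoms have correlation $O(\sqrt N)$, and the reservoirs are still unselected. The pursuit therefore chooses $\psi$ before it has exhausted $\Lambda$. ∎

## 7 Conclusions and Outlook

For dictionaries of polynomial size satisfying a uniform uncertainty principle, the number of Gaussian channels needed by 2-SOMP is $S^{1/2+o(1)}$. The linear requirement in earlier analyses was an artefact of the union bound, but a polynomial requirement is inherent in the algorithm.

Three limitations remain. We treat only the Euclidean selection rule; the case $p=1$, also studied in [7], would need a variation adapted to a nonsmooth norm. Our failure probability decays faster than every power of $N$, but we have not proved exponential decay or removed the factor $S^\varepsilon$. Finally, the dictionary of Section 6 is highly engineered, and natural dictionaries with random supports may need far fewer channels.

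## A Proof of Lemma 4.1

Let $L_k$ be the span of the atoms in the classes with index at most $k$, and let $E_k=L_k\ominus L_{k-1}$. For $i\in\Lambda_k$, let $\varphi_i'$ be the projection of $\varphi_i$ onto $L_{k-2}^\perp$. Set
$$z_i=\tau_i^{-1}\varphi_i'^TY,\qquad p_t=Q_{J_{t-1}}\varphi_{j_t},\qquad r_{ti}=\frac{\tau_{j_t}}{\tau_i}\frac{\langle p_t,\varphi_i'\rangle}{|p_t|^2}.$$
When $i\in\Lambda_k$ is active, $L_{k-2}$ lies in the span of the selected atoms. Hence $Q_{J_{t-1}}\varphi_i'=Q_{J_{t-1}}\varphi_i$. The identity $Q_{J_{t-1}}-Q_{J_t}=p_tp_t^T/|p_t|^2$ now gives (4.1), with $c_i(t)=\tau_i^{-1}\varphi_i'^TQ_{J_{t-1}}Y$. It also gives the triangular form of $R$.

For the norm bounds, consider one channel $y=\Phi_\Lambda\Sigma^{1/2}u$. Let $y_k$ be its component in $E_k$, and put $[y]^2=\sum_k\rho^{2k}|y_k|^2$. It suffices to show that $|u|$, $|z|$ and $|w|$ are all comparable to $[y]$.

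**The vector $u$.** As a map from $\bigoplus\mathbb R^{\Lambda_k}$ to $\bigoplus E_k$, the matrix $\Phi_\Lambda$ is bounded and block upper triangular, and so is its inverse. Conjugation by the weights $\rho^k$ multiplies the $j$th block superdiagonal by $\rho^{-j}$. Both matrices remain bounded. Since $\sigma_i\asymp\tau_i$, we get $|u|\asymp[y]$.

**The vector $z$.** Its $k$th block is
$$\Phi_{\Lambda_k}^T(\rho^ky_k)+\rho\,\Phi_{\Lambda_k}^T(\rho^{k-1}y_{k-1}).$$
Write $\delta=\delta_\Lambda$. By (2.1), the singular values of $\Phi_{\Lambda_k}^T$ on $E_k$ are at least $\sqrt{1-\delta}$. Its norm on $L_{k-1}$ is at most $\delta/\sqrt{1-\delta}$. Therefore
$$C[y]\ge|z|\ge\frac{1-\delta-\rho\delta}{\sqrt{1-\delta}}[y]\ge\frac{[y]}{15}.$$

**The vector $w$.** If $\Lambda_k$ is the first unexhausted class at step $t$, then $p_t\in E_k\oplus E_{k+1}$ and $\tau_{j_t}\asymp\rho^{-k}$. Also $|p_t|\asymp1$. The orthogonal change of basis between $\bigoplus E_k$ and the vectors $p_t/|p_t|$ is thus block bidiagonal. It and its inverse remain bounded after conjugation by the weights. This gives $|w|\asymp[y]$. ∎

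## B Construction of the gauges

### B.1 Proof of Lemma 4.2

For a unit vector $b\in\mathbb R^S$, put
$$r=\sqrt{N+|b^TG|^2},\qquad y=r-\sqrt{2N},\qquad f=\sqrt{1+y^2}.$$
Then $\|\nabla y\|_*\le1$ and
$$\mathcal Ly=-y\big(1+\sqrt{2N}/r\big)-|b^TG|^2/r^3.$$
Hence $\mathcal Lf\le-y^2/f+2\le3-f$, and $f$ is a gauge. Moreover, $f\le x\le3\sqrt N$ implies $\big||b^TG|^2-N\big|\le Cx\sqrt N$.

Given $a\in\mathbb R^{2S}$, set $a'=B^{-1}[B,\kappa I]a$. Let $f_a$ be the gauge above for $b=a'/|a'|$, or zero if $a'=0$.

Let $\Pi$ be the projection onto $\ker[B,\kappa I]$. Then $\Pi\mathbf U$ is independent of $z$. The vectors $a$ and $(a',0)$ are bounded, and they have the same component $a_0$ orthogonal to this kernel. The row $a_0^T\mathbf U$ is a function of $z$.

Condition on $z$. Outside probability $Ce^{-x^2/2}$, Gaussian concentration gives, for both $\bar a=a$ and $\bar a=(a',0)$,
$$|\bar a^T\mathbf U|^2-N|\bar a|^2=|a_0^T\mathbf U|^2-N|a_0|^2+O\big(x(|a_0^T\mathbf U|+\sqrt N)\big).$$
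If $f_a\le x$, the left side is $O(x\sqrt N)$ for $\bar a=(a',0)$. This first gives $|a_0^T\mathbf U|=O(\sqrt N)$, and then the claim for $\bar a=a$. ∎

### B.2 Proof of Lemma 4.3

**The direction $d$.** Fix $(i,t)$ and put $a_u=r_{ui}/b_u$ for $u<t$, with $0/0=0$. Then
$$\sum_{s\le u<t}a_ur_{ui}\ge b_s,\qquad|a|^2=\sum_{b_u>0}\Big(1-\frac{b_{u+1}^2}{b_u^2}\Big)\le C\ell^2.$$
The last bound follows from $1-x\le\log(1/x)$, since every nonzero $b_u$ lies in $[e^{-\ell^2},C]$.

The coefficients of $G$ in $w_1,\dots,w_{t-1},h_i(t)$ are distinct rows of $A_tB$. This matrix has bounded inverse. So there is $y\in\mathbb R^S$ with $|y|\le C\ell$ whose inner products with these rows are $a_1,\dots,a_{t-1},0$. Define
$$d=\frac{y^TG}{|y|\sqrt N},$$
or $d=0$ if $a=0$.

Each of $d$, $h_i(t)$ and $g_s$ is a linear combination of the rows of $\mathbf U$. Normalise their coefficient vectors. Include in $\mathfrak F_t$ the gauges of these vectors and of their normalised nonzero pairwise sums and differences.

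Apply Lemma 4.2 with $x=2\Theta$, and polarise. W.o.p., on $\{H_t\le2\Theta\}$, any two of these unit vectors $a',a''$ satisfy
$$N^{-1}\langle a'^T\mathbf U,a''^T\mathbf U\rangle=\langle a',a''\rangle+O(N^{-\beta}).$$
This proves (R1). Given (R1), the set of $Z_i$ violating (R2) has Gaussian measure at most $e^{-c\ell^4}$. So (4.3) proves (R2).

**Gauges for seminorms.** Let $\nu\le\|\cdot\|$ be a seminorm with Gaussian mean $\bar\nu$, and let $G'$ be an independent copy of $G$. Put
$$f(G)=\mathbb E_{G'}\nu(G+G')-2\bar\nu.$$
Gaussian integration by parts and homogeneity give
$$0\le\Delta f=\mathbb E_{G'}\langle\nabla\nu(G+G'),G'\rangle\le\bar\nu,\qquad\langle G,\nabla f\rangle\ge f+\bar\nu.$$
Thus $\mathcal Lf\le-f$, and $f$ is a gauge.

Now let $\nu\le L\|\cdot\|$ depend on the path. Gaussian regression gives $z=AA^TB^{-1}G+z'$, where $z'$ is independent of $z$ and has independent columns with a common bounded covariance. Apply the construction above to a normalisation of $G\mapsto\nu(AA^TB^{-1}G)$. Multiplication by a bounded matrix increases the Gaussian mean of a seminorm by at most a constant factor. Together with concentration for $z'$, this gives a gauge $f$ such that w.o.p.
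$$\nu(z)\le C\big(\bar\nu+L\ell+Lf(G)_+\big). \tag{B.1}$$
It remains to estimate $L$ and $\bar\nu$ for our two seminorms.

**The seminorm $\nu_I$.** Since $|\langle c_i(t),\hat X_i\rangle|\le|Xc_i(t)^T|$, we have $L\le C$. Write $c_i(t)=\sum_k\alpha_{ik}z_k$, where $\|\alpha\|\le C$. Let $\bar M$ have rows $(r_{ui}/\sqrt{b_{Ii}})_{u\in I}$. Then $\nu_I(z)$ is the operator norm of the matrix with rows $\bar M_i\otimes c_i(t)$.

For standard Gaussian $z$, the two variance terms in (2.3) are
$$N\big\|(\alpha\alpha^T)\circ(\bar M\bar M^T)\big\|\le CN,\qquad\big\|\bar M^T\operatorname{diag}(|\alpha_i|^2)\bar M\big\|\le C\sqrt S.$$
The first bound is Schur's inequality for entrywise products, and the second is (4.4). Hence $\bar\nu_I\le C\sqrt{\ell N}$.

**The seminorm $\nu'_t$.** Here $L\le C\sqrt{k_0}$. Take $z$ standard Gaussian and fix a unit vector $u\in\mathbb R^N$. Each row of $M$ has at most $S^2+1$ possible values, so
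$$\mathbb E\sup_M|Mwu|\le C\sqrt{S\ell}.$$
This supremum is $C\sqrt{k_0}$-Lipschitz in $z$. Concentration and a $1/2$-net of size $5^N$ give
$$\bar\nu'_t\le C\big(\sqrt{S\ell}+\sqrt{k_0N}\big)\lesssim\sqrt{k_0N}.$$

Add to $\mathfrak F_t$ the gauges of $\nu'_t$ and of the $\nu_I$ with $I$ ending before $t$, together with all earlier families. Since $\Theta\le\sqrt N$, inequality (B.1) proves the remaining claims. ∎
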